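# EFFICIENT LOCAL LINEAR REGRESSION FOR EXPONENTIAL FAMILIES WITH MISSING COVARIATES, WITHOUT POSITIVE OR SMOOTH SELECTION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Wang, Wang, Gutierrez and Carroll derived the limit distribution of an inverse probability weighted local linear estimator for a covariate that is missing at random. Their selection probabilities are smooth and bounded away from zero. We remove both requirements and reduce the variance when the response follows an exponential family with known sufficient statistic and completely unknown carrier measure. We assume exponential moments, a design density bounded above and below on an interval, and a canonical parameter that is Hölder continuous of order greater than 1/3. The unknown selection probability may be any measurable function for which the selected sufficient statistics do not lie in a hyperplane. Under the usual local smoothness conditions, our estimator is asymptotically normal and has the same bias as the estimator with known weights. Its asymptotic variance is never larger, and can be smaller by an arbitrarily large factor. For the given kernel and bandwidth, this variance is the local asymptotic minimax bound, even for estimators that know the carrier and the selection probabilities. We extend the method to other linear smoothers and to multivariate covariates.

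*AMS subject classifications.* Primary 62G08; secondary 62D10, 62G20.

*Key words and phrases.* Efficiency bound, generalized linear models, local linear smoother, missing at random, outcome-dependent sampling.

## 1. Introduction

We study nonparametric estimation of $\mu(x)=E(Y|X=x)$ when the response $Y$ is always recorded and the covariate $X$ is recorded with probability $\pi(Y)$. Our starting point is Theorem 1 of Wang, Wang, Gutierrez and Carroll (1998), referred to below as WWGC.

Selection probabilities are often neither smooth nor positive. For example, an expensive covariate may be measured only on subjects with extreme responses. Then $\pi$ has jumps and vanishes on the middle of the response range, and no inverse weights can represent the subjects in that range.

WWGC insert inverse selection weights in the local quasilikelihood of Fan, Heckman and Wand (1995). They assume that $\pi$ is bounded away from zero and has three continuous derivatives on a link scale. They find that estimating $\pi$ generally adds a bias term and leaves the asymptotic variance unchanged. That variance is proportional to

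$$
\mathcal L(x)=E\big[\{Y-\mu(x)\}^2/\pi(Y)\,\big|\,X=x\big].
$$

Cai, Gu, Wang and Wang (2020) obtain uniform results and confidence bands with this same variance, for a parametric $\pi$ bounded away from zero. Efromovich (2011) constructs a series estimator that is rate minimax, and is sharp minimax when the covariate is missing completely at random.

For parametric regression functions, the conditional likelihood of the complete cases is an alternative to weighting [Breslow and Cain (1988)]. It is more efficient than weighting [Wang and Kim (2022)] and can accommodate zero selection probabilities [Che, Han and Lawless (2022)]. It requires the response family and the selection probabilities to be specified. Exponential families with an unspecified carrier were studied by Rathouz and Gao (2009) and Luo and Tsai (2012). Chen (2007) and Chan (2013) exploit the fact that their odds ratio parameters are unaffected by selection on the response. The mean function, however, depends on the carrier as well, including the part of it that is never selected.

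We show that the conditional likelihood variance can be attained for a nonparametric mean function when both the carrier and $\pi$ are unknown, and that it cannot be improved. We know of no earlier result of this kind. For complete data, Young, Shah and Samworth (2026) also reduce the variance of a local smoother by learning the response distribution from observations outside the smoothing window.

The price is a distributional assumption: we use an exponential family, whereas the theorem of WWGC covers quasilikelihood models. The family includes the classical generalized linear models, with unknown dispersion. We prove that some restriction of this sort is needed for any gain.

Section 2 gives the models, and Section 3 gives the estimator and the main theorem. Section 4 contains exact variance comparisons; we report no simulations. The lower bound is in Section 5. The main result rests on three observations:

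1. A histogram estimate of the canonical parameter yields estimates of the response family and of the family after selection.
2. To first order, the error of the histogram shifts the parameter of both families by the same amount.
3. This common shift cancels when complete cases are converted into pseudoresponses, which can then be smoothed without inverse weights.

Section 6 treats other smoothers and laws outside the model. The proofs are collected in the Appendix.

## 2. The models

**2.1. Full data models.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f_X$ on $[0,1]$. We assume that

$$
\mathrm{pr}(Y\in dy\,|\,X=u)=\exp\big[\theta(u)^tT(y)-B\{\theta(u)\}\big]\,\nu(dy). \tag{1}
$$

Here $T:\mathbb R\to\mathbb R^q$ is known and continuous, with first component $y$. The function $\theta$ and the measure $\nu$ are unknown, and $B(t)=\log\int e^{t^tT}d\nu$. Without loss of generality, $\theta(0)=0$ and $\nu$ is the law of $Y$ given $X=0$. We write $T=T(Y)$, $T_i=T(Y_i)$, $S=(1,T^t)^t$ and $S_i=(1,T_i^t)^t$.

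The choice $T(y)=y$ covers normal, binomial, Poisson and gamma regression at once. The choice $T(y)=(y,y^2)^t$ covers normal regression with an unknown variance function. The measure $\nu$ may be discrete, continuous or neither. For a known link $g$, we put $\eta=g(\mu)$.

**2.2. Missing data models.** We observe $(Y_i,\delta_i,\delta_iX_i)$, where $\delta_i\in\{0,1\}$ and

$$
\mathrm{pr}(\delta=1\,|\,X,Y)=\pi(Y) \tag{2}
$$

for an unknown measurable $\pi$. Given $X$ and $\delta=1$, the response follows (1) with $\nu$ replaced by $\nu_\pi=\pi\nu$. Define

$$
p(u)=\mathrm{pr}(\delta=1|X=u),\qquad c(u)=\mathrm{cov}(T,Y|X=u),
$$

$$
m(u)=E(T|X=u,\delta=1),\qquad \Sigma(u)=\mathrm{cov}(T|X=u,\delta=1),
$$

and

$$
\zeta(u,y)=\frac{c(u)^t\Sigma(u)^{-1}\{T(y)-m(u)\}}{p(u)},\qquad
v(u)=\frac{c(u)^t\Sigma(u)^{-1}c(u)}{p(u)}.
$$

With $\zeta=\zeta(X,Y)$, direct calculation gives

$$
E(\delta\zeta|X)=0,\qquad E(\delta\zeta^2|X)=E[\{Y-\mu(X)\}\zeta\,|X]=v(X). \tag{3}
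$$

## 3. Methodology

**3.1. The pseudoresponse method.** Put

$$
a(u)=f_X(u)e^{-B\{\theta(u)\}},\qquad M(s)=\int a(u)e^{\theta(u)^ts}\,du .
$$

The marginal law of $Y$ is $M\{T(y)\}\nu(dy)$. Hence weights proportional to $e^{\theta(u)^tT_i}/M(T_i)$, applied to all the responses, reproduce the law of $Y$ given $X=u$. This is the weighting used in biased sampling models [Vardi (1985)], and it works also where $\pi=0$. The main task is to estimate $M$ accurately from a poor estimate of $\theta$.

Divide the sample into four folds whose sizes differ by at most one. We construct pseudoresponses for the fold $I_0$ from the folds $I_1,I_2,I_3$, and then rotate the roles. Let $\alpha\in(0,1]$ be a Hölder exponent for $\theta$. Put $R_n=(\log n)^{1/2}$ and $\delta_i^\circ=\delta_i1(|T_i|\le R_n)$.

*Step 1.* Divide $[0,1]$ into $\lceil n^{1/(2\alpha+1)}\rceil$ equal cells, and let $A_0$ be the cell containing 0. For a cell $A$, let $\bar T_A$ be the mean of the $T_i$ with $i\in I_1$, $\delta_i^\circ=1$ and $X_i\in A$. On $A$, let $\hat\theta$ be the minimizer of

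$$
F_A(t)=\log\sum_{i\in I_1}\delta_i^\circ1(X_i\in A_0)e^{t^tT_i}-t^t\bar T_A .
$$

This is a moment estimator in the two-sample density ratio model [see Qin (1998)].

*Step 2.* With $w_i=\delta_i^\circ e^{-\hat\theta(X_i)^tT_i}$, define

$$
\hat M(s)=(1,s^t)\Big(\sum_{i\in I_2}w_iS_iS_i^t\Big)^{-1}\sum_{i\in I_2}w_iS_i\,e^{\hat\theta(X_i)^ts}. \tag{4}
$$

Thus we regress $e^{\hat\theta(X_i)^ts}$ linearly on $T_i$ and evaluate the fit at $T=s$. The weights make $X$ and $Y$ nearly independent, and the regression removes the first-order effect of the dependence that remains.

*Step 3.* Give observation $i\in I_3$ the weight $W_i(u)=e^{\hat\theta(u)^tT_i}/\hat M(T_i)$. Let $\tilde\mu(u)$ and $\tilde c(u)$ be the weighted mean of $Y$ and the weighted covariance of $T$ with $Y$. Let $\tilde m(u)$ and $\tilde\Sigma(u)$ be the mean and covariance of $T$ under the weights $\delta_iW_i(u)$.

*Step 4.* Put $\tilde D=g'(\tilde\mu)\tilde\Sigma^{-1}\tilde c$. For $i\in I_0$ with $\delta_i=1$, set

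$$
\hat Z_i=g\{\tilde\mu(X_i)\}+\tilde D(X_i)^t\{T_i-\tilde m(X_i)\}.
$$

Finally, let $(\hat\beta_0,\hat\beta_1)$ minimize

$$
\sum_{i:\,\delta_i=1}\{\hat Z_i-\beta_0-\beta_1(X_i-x)\}^2K\{(X_i-x)/h\},
$$

and put $\hat\mu(x)=g^{-1}(\hat\beta_0)$. If any step is undefined, an event whose probability tends to zero, set $\hat\mu(x)=0$. Sample splitting of this type goes back at least to Schick (1986); see Kennedy (2023) for its use with pseudoresponses.

To describe the limit, let $\mathcal N$ be $[-1,1]$, $[0,1]$ or $[-1,0]$ according as $0<x<1$, $x=0$ or $x=1$. Put $\gamma_j=\int_{\mathcal N}z^jK(z)\,dz$ and

$$
K_x(z)=\frac{\gamma_2-\gamma_1z}{\gamma_0\gamma_2-\gamma_1^2}K(z)1_{\mathcal N}(z),\qquad
b_x=\frac{\eta''(x)}{2g'\{\mu(x)\}}\int z^2K_x(z)\,dz,
$$

$$
\sigma_x^2=\frac{\mathcal L(x)}{f_X(x)}\int K_x^2,\qquad
\omega_x^2=\frac{v(x)}{f_X(x)}\int K_x^2 .
$$

The quantities $b_x$ and $\sigma_x^2$ are the bias and variance constants of WWGC for known weights.

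**3.2. Main theorem.** Conditions (C1)–(C3) in the Appendix require a design density bounded above and below, an $\alpha$-Hölder $\theta$ and exponential moments for $T$. Conditions (C5) and (C6) are the usual conditions at $x$ and on the kernel. The only condition involving $\pi$ is (C4), which says that the selected values of $T$ do not lie in a hyperplane.

**THEOREM 1.** *Suppose that* (1), (2) *and Conditions* (C1)–(C6) *hold with $\alpha>1/3$. If $h\to0$ and $nh\to\infty$, then*

$$
\hat\mu(x)-\mu(x)=h^2b_x+(nh)^{-1/2}\omega_x\xi_n+o_p(h^2),
$$

*where $\xi_n$ converges in distribution to $N(0,1)$. In particular, if also $nh^5=O(1)$, then $(nh)^{1/2}\{\hat\mu(x)-\mu(x)-h^2b_x\}$ converges in distribution to $N(0,\omega_x^2)$.*

*If $\pi(Y)>0$ almost surely, then $\omega_x^2\le\sigma_x^2\le\infty$. Equality holds in the first inequality if and only if $\{Y-\mu(x)\}/\pi(Y)$ is almost surely an affine function of $T$.*

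Within model (1), this improves the theorem of WWGC in three ways. The selection probability need not be smooth or positive, the additional bias from estimating it is absent, and the variance is reduced.

For $q=1$, Condition (C4) asks only that the selected responses take at least two values, and it cannot be dropped. Indeed, suppose that they all equal $y_0$. Keep $\pi$ and the law of $Y$, but let $X$ be independent of $Y$, with the law that it previously had given $Y=y_0$. The new law has the form (1) and gives the same observed data. Its regression function is the constant $E(Y)$, so a nonconstant $\mu$ is not identified.

**3.3. Bandwidth selection.** No smoothing in $y$ is involved, so $h$ is the only bandwidth. If $b_x\ne0$, the asymptotic mean squared error is minimized at

$$
h=\{\omega_x^2/(4b_x^2n)\}^{1/5}.
$$

The minimum is $\{v(x)/\mathcal L(x)\}^{4/5}$ times the corresponding minimum for the estimator with known weights. The pilot in Step 1 needs no further tuning, and one may take $\alpha=1$ whenever $\theta$ is Lipschitz.

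## 4. Examples

*Continuous response.* Let $q=1$, let $\nu$ be atomless with an interval as its support, and let $\pi>0$. Equality of the two variances means that $\pi(y)$ is almost everywhere a positive multiple of $\{y-\mu(x)\}/\{y-m(x)\}$. This ratio is negative between $\mu(x)$ and $m(x)$, so the two must coincide and $\pi$ must be constant. The gain is therefore strict unless the covariate is missing completely at random.

*Size of the gain.* Let $q=1$, let $Y$ given $X=x$ be $N(0,s^2)$, and let $\pi(y)=e^{-y^2/2}/2$. Then $v(x)=2s^2(1+s^2)^{3/2}$. For $s<1$ we have $\mathcal L(x)=2s^2(1-s^2)^{-3/2}$, so that

$$
\omega_x^2/\sigma_x^2=(1-s^4)^{3/2}.
$$

For $s\ge1$, $\sigma_x^2$ is infinite. Adding a small constant to $\pi$ shows that the ratio can be arbitrarily small even when $\pi$ is smooth and bounded away from zero.

*Sampling the extremes.* In the same model take $s=1$ and $\pi(y)=1(|y|>1.645)$, so that $p(x)\approx0.1$. Then $v(x)=1/E\{Y^2\pi(Y)|X=x\}\approx2.28$. By the Cauchy–Schwarz inequality, every positive $\pi$ with $p(x)=0.1$ has $\mathcal L(x)\ge\{E(|Y|\mid X=x)\}^2/0.1\approx6.37$. Thus no design for inverse weighting comes close at this sampling fraction.

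*Finitely many responses.* If $Y$ takes $q+1$ values and $T(y)=(y,\dots,y^q)^t$, then (1) says only that the conditional probabilities are positive. Every function of $Y$ is affine in $T$, and $\omega_x^2=\sigma_x^2$. In particular, there is no gain for binary responses.

## 5. Efficiency bound

Variances of smoothers should be compared at a common bias. We therefore take as target

$$
\mu_h(P)=g^{-1}\Big\{\int K_x(z)\,\eta_P(x+hz)\,dz\Big\}.
$$

At a fixed law $P$ it equals $\mu(x)+h^2b_x+o(h^2)$.

Let $\mathcal K$ be the space of infinitely differentiable functions supported in $[-1,1]$. For $k\in\mathcal K$ put $k_n(u)=(nh)^{-1/2}k\{(u-x)/h\}$. Let $P_{n,k}$ have the same $\pi$ as $P$, and let its density for $(X,Y)$, relative to $P$, be proportional to $\exp\{k_n(X)\zeta(X,Y)\}$. These laws satisfy (1) with the same carrier.

**THEOREM 2.** *Assume the conditions of Theorem 1 and $nh^5=O(1)$. Let $\ell\ge0$ be continuous, symmetric and nondecreasing on $[0,\infty)$, and let $\xi$ be standard normal.*

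(a) *For any estimators $\check\mu_n$, which may depend on $\nu$ and $\pi$,*

$$
\sup_{F}\liminf_{n\to\infty}\max_{k\in F}E_{n,k}\,\ell\big[(nh)^{1/2}\{\check\mu_n-\mu_h(P_{n,k})\}\big]\ge E\,\ell(\omega_x\xi),
$$

*where $F$ ranges over the finite subsets of $\mathcal K$.*

(b) *Under $P_{n,k}$, for every $k$, $(nh)^{1/2}\{\hat\mu(x)-\mu_h(P_{n,k})\}$ converges in distribution to $N(0,\omega_x^2)$. Hence $\hat\mu(x)$ attains the bound for bounded $\ell$.*

(c) *If $\inf\pi>0$ and $\zeta$ is replaced by $\{Y-\mu(X)\}/\pi(Y)$ in the definition of $P_{n,k}$, then* (a) *holds with $\sigma_x$ in place of $\omega_x$.*

Parts (a) and (b) show that nothing is lost by not knowing $\nu$ and $\pi$. The laws in (c) generally leave model (1). Part (c) shows that the variance of WWGC cannot be reduced in this local uniform sense if the conditional law of $Y$ is unrestricted.

The bounds treat $f_X$ as unknown. When $h\asymp n^{-1/5}$, $\theta\in C^2$ and $f_X\in C^1$, the perturbations in (a) keep $\eta$ bounded in $C^2$ and move $f_X$ by $o(1)$ in $C^1$.

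## 6. Generalizations

Let $X$ now take values in $[0,1]^d$, and use $\lceil n^{1/(2\alpha+d)}\rceil^d$ congruent cubes in Step 1. Let $\mathcal P$ be the class of laws satisfying (1), (2) and (C1)–(C4) with fixed constants. Put

$$
\varepsilon_n=n^{-\alpha/(2\alpha+d)},\qquad \rho_n=n^{-1/2}+\varepsilon_n^2 .
$$

With $D=g'(\mu)\Sigma^{-1}c$, the ideal pseudoresponses are

$$
Z_i=\eta(X_i)+D(X_i)^t\{T_i-m(X_i)\}.
$$

Among complete cases, they follow an ordinary regression model with mean function $\eta$.

**THEOREM 3.** *Let $l_1,\dots,l_n$ be functions of $\{(\delta_j,\delta_jX_j)\}_{j\le n}$, with $l_i=0$ when $\delta_i=0$. For every $\kappa>0$, with probability tending to one uniformly over $\mathcal P$,*

$$
\Big|\sum_il_i(\hat Z_i-Z_i)\Big|\le n^\kappa\Big\{\rho_n\sum_i|l_i|+\varepsilon_n\Big(\sum_il_i^2\Big)^{1/2}\Big\}.
$$

If $\alpha>d/(d+2)$, then $\rho_n$ is smaller than the local linear rate $n^{-2/(4+d)}$ by a power of $n$. A Lipschitz $\theta$ thus suffices in every dimension. The uniformity also allows $\pi$ to change with $n$, subject to (C4).

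Return to $d=1$. At a fixed law, one can keep the guarantee of WWGC when (1) fails. Let $d_n$ be the distance, in the supremum norm, from the empirical distribution function of $(Y,\delta,\delta X)$ to the set of such distribution functions generated by $\mathcal P$. Let $\hat\mu_c$ equal $\hat\mu$ if $d_n\le n^{-1/3}$, and the estimator of WWGC otherwise.

**PROPOSITION 1.** *If $P\in\mathcal P$, then $\mathrm{pr}(d_n\le n^{-1/3})\to1$. If $P\notin\mathcal P$ satisfies* (2) *and $\pi(Y)>0$ almost surely, then $\mathrm{pr}(d_n\le n^{-1/3})\to0$.*

Take $\alpha>1/3$, a bounded kernel, $nh^3\to\infty$ and $nh^5=O(1)$. At every law with $X\in[0,1]$ that meets the conditions of WWGC, $\hat\mu_c$ then has either their limit or the limit in Theorem 1. Its asymptotic variance is never larger than theirs, and it follows Theorem 1 throughout $\mathcal P$. This statement is pointwise in the law; Theorem 2(c) rules out a uniform version.

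## APPENDIX: TECHNICAL PROOFS

### A. Proofs of Theorems 1 and 3

Fix $C_0\ge1$, $\alpha\in(0,1]$ and a compact interval $\mathcal J$. The link $g$ is twice continuously differentiable, with $g'\neq0$, on an open interval containing $\mathcal J$.

**CONDITIONS.**

(C1) $1/C_0\le f_X\le C_0$ on $[0,1]^d$.

(C2) $|\theta(u)-\theta(u')|\le C_0|u-u'|^\alpha$ for all $u,u'$.

(C3) $E(e^{|T|/C_0}|X=u)\le C_0$ and $\mu(u)\in\mathcal J$ for all $u$.

(C4) The smallest eigenvalue of $E(\delta SS^t)$ is at least $1/C_0$.

(C5) $d=1$, $f_X$ is continuous at $x\in[0,1]$, and $\eta$ is twice continuously differentiable near $x$.

(C6) $K$ is a bounded symmetric probability density supported on $[-1,1]$.

The four lemmas below hold for all $d$ and use only (C1)–(C4). Constants $C$ are uniform over $\mathcal P$.

We write $U=\tilde O(r_n)$ if $\sup_{\mathcal P}\mathrm{pr}(|U|>n^\kappa r_n)\to0$ for every $\kappa>0$. If $U$ is indexed by points, cells or observations, the bound refers to the supremum over the index. Powers of $\log n$ and the factors $e^{CR_n}$ are $\tilde O(1)$. Each lemma includes the assertion that the estimators in it are defined with probability tending to one.

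Let $B_\pi(t)=\log\int e^{t^tT}d\nu_\pi$, and let $\Theta$ be the set of points within $1/(4C_0)$ of the range of $\theta$. Put

$$
\Delta=\theta-\hat\theta,\qquad a_0=\int a,\qquad \bar\Delta=a_0^{-1}\int a\Delta .
$$

**LEMMA 1.** (i) *$1/C\le a\le C$, and $\max_ue^{\theta(u)^ts}\le C(1+|s|)^{d/\alpha}M(s)$ for all $s$.*

(ii) *For some constant $R$, the eigenvalues of $\int_{|T|\le R}SS^td\nu_\pi$ are at least $1/C$.*

(iii) *On $\Theta$, the functions $B$ and $B_\pi$ and their first three derivatives are bounded by $C$, and the eigenvalues of $\nabla^2B_\pi$ are at least $1/C$.*

**LEMMA 2.** $\Delta(u)=\tilde O(\varepsilon_n)$.

**LEMMA 3.** *For $i\in I_3$,* $\ \hat M(T_i)=a_0^{-1}M(T_i)e^{-\bar\Delta^tT_i}\{1+\tilde O(\rho_n)\}$.

**LEMMA 4.** *Let $r=g(\tilde\mu)-\eta+\tilde D^t(m-\tilde m)$. Then $r(u)=\tilde O(\rho_n)$ and $\tilde D(u)-D(u)=\tilde O(\varepsilon_n)$.*

We first deduce the theorems and then prove the lemmas.

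**PROOF OF THEOREM 3.** It is enough to treat the fold $I_0$. For its complete cases,

$$
\hat Z_i-Z_i=r(X_i)+\{\tilde D(X_i)-D(X_i)\}^t\{T_i-m(X_i)\}.
$$

By Lemma 4, the first term contributes $\tilde O(\rho_n)\sum|l_i|$.

For the second term, condition on all the $(\delta_j,\delta_jX_j)$ and on all data outside $I_0$. This fixes $l_i$ and $\tilde D$. The vectors $T_i-m(X_i)$ are then independent and centered, and their covariances are bounded by Lemma 1(iii). The weighted sum of the second terms therefore has conditional mean zero and conditional variance at most $C\sup|\tilde D-D|^2\sum l_i^2$. Chebyshev's inequality and Lemma 4 complete the proof. □

**PROOF OF THEOREM 1.** The functions $p,m,c,\Sigma$ and $v$ are smooth functions of $\theta$, and hence continuous. Also $p=\exp\{B_\pi(\theta)-B(\theta)\}\ge1/C$.

Put $z_i=(X_i-x)/h$ and $s_j=(nh)^{-1}\sum\delta_iK(z_i)z_i^j$. Computing means and variances gives $s_j\to f_X(x)p(x)\gamma_j$ in probability. We have $\hat\beta_0=\sum l_i\hat Z_i$, where, uniformly in $i$,

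$$
l_i=\frac{\delta_iK(z_i)(s_2-s_1z_i)}{nh(s_0s_2-s_1^2)}
=\frac{\delta_i}{nh}\Big\{\frac{K_x(z_i)}{f_X(x)p(x)}+o_p(1)K(z_i)\Big\}.
$$

Thus $\sum l_i=1$, $\sum l_iz_i=0$, $\sum|l_i|=O_p(1)$ and $\sum l_i^2=O_p\{(nh)^{-1}\}$.

Since $\alpha>1/3$, $\rho_n$ is smaller than $n^{-2/5}$ by a power of $n$. For every $h$ we have $h^2+(nh)^{-1/2}\ge n^{-2/5}$. Theorem 3 therefore gives

$$
\hat\beta_0=\sum l_iZ_i+o_p\{h^2+(nh)^{-1/2}\}.
$$

By Taylor's theorem,

$$
\sum l_i\eta(X_i)=\eta(x)+\tfrac12h^2\eta''(x)\int z^2K_x(z)\,dz+o_p(h^2).
$$

Next, $Z_i-\eta(X_i)=g'\{\mu(X_i)\}p(X_i)\zeta(X_i,Y_i)$. Replace $l_ig'\{\mu(X_i)\}p(X_i)$ by $\delta_ig'\{\mu(x)\}K_x(z_i)/\{nhf_X(x)\}$. Given the $(\delta_j,\delta_jX_j)$, the resulting change in the sum has mean zero and variance $o_p\{(nh)^{-1}\}$. Applying $g^{-1}$, we obtain

$$
\hat\mu(x)-\mu(x)=h^2b_x+\frac{1}{nhf_X(x)}\sum_{i=1}^n\delta_iK_x(z_i)\zeta(X_i,Y_i)+o_p\{h^2+(nh)^{-1/2}\}. \tag{5}
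$$

By (3), the middle term is centered and $nh$ times its variance tends to $\omega_x^2$. This limit is positive, because the first component of $c(x)$ is $\mathrm{var}(Y|X=x)>0$. The conditional third moments of $\zeta$ are bounded, so Lyapounov's theorem gives the limit distribution.

If $\pi(Y)>0$ almost surely, then (3) also gives

$$
\mathcal L(x)=v(x)+E\Big[\pi(Y)\Big\{\frac{Y-\mu(x)}{\pi(Y)}-\zeta(x,Y)\Big\}^2\,\Big|\,X=x\Big].
$$

Hence $v(x)\le\mathcal L(x)$, and equality forces $\{Y-\mu(x)\}/\pi(Y)$ to be affine in $T$.

Conversely, suppose that this ratio is affine in $T$. Its mean given $X=x$ and $\delta=1$ is zero, so it equals $\lambda^t\{T-m(x)\}$ for some vector $\lambda$. Multiplying by $\pi(Y)\{T-m(x)\}$ and taking expectations gives $c(x)=p(x)\Sigma(x)\lambda$. The ratio is therefore $\zeta(x,Y)$, and equality holds. □

**PROOF OF LEMMA 1.** Since $\theta(0)=0$, $\theta$ is bounded. We have

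$$
e^{B\{\theta(u)\}}=E(e^{\theta(u)^tT}|X=0),\qquad e^{-B\{\theta(u)\}}=E(e^{-\theta(u)^tT}|X=u).
$$

By Jensen's inequality and (C3), both are at least $1/C$. This bounds $a$.

Within distance $(1+|s|)^{-1/\alpha}$ of a maximizer of $\theta(u)^ts$, this function is within $C_0$ of its maximum. That neighborhood has volume at least $(1+|s|)^{-d/\alpha}/C$ in the cube, which proves (i).

By (C3), choose $R$ such that $E\{|S|^21(|T|>R)\}\le1/(2C_0)$. By (C4), the eigenvalues of $\int_{|T|\le R}SS^tM(T)\,d\nu_\pi$ are at least $1/(2C_0)$. Since $M(T)\le C$ on $|T|\le R$, (ii) follows.

For $t\in\Theta$, (C3) and the bound on $B\{\theta(u)\}$ give

$$
\int e^{t^tT+|T|/(2C_0)}\,d\nu\le C. \tag{6}
$$

By (ii), $\int e^{t^tT}d\nu\ge\int e^{t^tT}d\nu_\pi\ge1/C$. These two facts bound $B$, $B_\pi$ and their derivatives. Finally, for a unit vector $\lambda$,

$$
\lambda^t\nabla^2B_\pi(t)\lambda=\min_b\int(\lambda^tT-b)^2e^{t^tT-B_\pi(t)}\,d\nu_\pi .
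$$

Restricting the integral to $|T|\le R$ and using (ii) shows that this is at least $1/C$. □

**PROOF OF LEMMA 2.** Let $Q_t$ be the probability measure proportional to $e^{t^tT}1(|T|\le R_n)\nu_\pi$. For each cell $A$, let $\theta_A$ be the value of $\theta$ at a point of $A$, with $\theta_{A_0}=0$. On $A$ we have $|\theta-\theta_A|\le C\varepsilon_n$. Hence the law of $Y$ given $\delta^\circ=1$ and $X\in A$ has density $1+O(R_n\varepsilon_n)$ with respect to $Q_{\theta_A}$.

By Lemma 1, the expected number of observations in $I_1$ with $\delta^\circ=1$ and $X\in A$ is at least $\varepsilon_n^{-2}/C$. By Chernoff's bound, every cell contains at least half this number with probability tending to one.

Condition on the cell memberships and on the $\delta_i^\circ$. Hoeffding's inequality and a union bound over the cells give

$$
\bar T_A=E_{Q_{\theta_A}}(T)+\tilde O(\varepsilon_n).
$$

In the same way, the average of $SS^te^{\theta_A^tT}$ over the retained observations in $A_0$ equals $E_{Q_0}(SS^te^{\theta_A^tT})+\tilde O(\varepsilon_n)$. Here we use that the summands are bounded by $e^{CR_n}$. Since $E_{Q_0}e^{\theta_A^tT}\ge e^{-CR_n}$, it follows that

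$$
\nabla F_A(\theta_A)=\tilde O(\varepsilon_n).
$$

Take $A=A_0$ in the preceding average and use Lemma 1(ii). With probability tending to one, the sample covariance of $T$ in $A_0$ has eigenvalues at least $1/C$. For $|t-\theta_A|\le1$, $\nabla^2F_A(t)$ is the covariance of the same sample under weights that are at least $e^{-CR_n}$ times the uniform weights. Its eigenvalues are therefore at least $e^{-CR_n}/C$. By convexity, $F_A$ has a unique minimizer, and it lies within $\tilde O(\varepsilon_n)$ of $\theta_A$. □

**PROOF OF LEMMA 3.** Put $R_n'=4C_0\log n$. By (C3) and Lemma 2, we may assume that $\max_i|T_i|\le R_n'$ and that $R_n'\sup|\Delta|\le1$. Condition on the folds $I_1$ and $I_3$.

For $|s|,|t|\le R_n'$, define

$$
N(t)=\int a(u)e^{\Delta(u)^tt}\,du,\qquad
\phi_s(t)=\frac1{N(t)}\int a(u)e^{\hat\theta(u)^ts+\Delta(u)^tt}\,du .
$$

Then $1/C\le N\le C$ and $\phi_s(s)=M(s)/N(s)$. Since $\int a(\Delta-\bar\Delta)=0$, a second-order expansion of the exponential gives

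$$
N(t)=a_0e^{\bar\Delta^tt}\{1+\tilde O(\varepsilon_n^2)\}. \tag{7}
$$

Using also $\int ae^{\hat\theta^ts}\le CM(s)$, we find

$$
\phi_s(t)=a_0^{-1}\int a(u)e^{\hat\theta(u)^ts}\big[1+\{\Delta(u)-\bar\Delta\}^tt\big]\,du+M(s)\tilde O(\varepsilon_n^2).
$$

The first term is affine in $t$. Thus, for a vector $\beta_s$ with $|\beta_s|\le CM(s)$,

$$
\phi_s(t)=(1,t^t)\beta_s+M(s)\tilde O(\varepsilon_n^2). \tag{8}
$$

The law of $(X,Y)$ on the event $\delta=1$ is $a(u)e^{\theta(u)^tT}du\,d\nu_\pi$. The summands in (4) therefore have expectations

$$
G=\int_{|T|\le R_n}SS^tN(T)\,d\nu_\pi,\qquad
H_s=\int_{|T|\le R_n}S\,\phi_s(T)N(T)\,d\nu_\pi .
$$

By Lemma 1(ii), $G^{-1}$ is bounded. By (8), $G^{-1}H_s=\beta_s+M(s)\tilde O(\varepsilon_n^2)$. A second use of (8), at $t=s$, gives

$$
(1,s^t)G^{-1}H_s=M(s)/N(s)+M(s)\tilde O(\varepsilon_n^2).
$$

The summands $w_iS_iS_i^t$ are bounded by $e^{CR_n}$. By Lemma 1(i), the summands $w_iS_ie^{\hat\theta(X_i)^ts}$ are bounded by $M(s)e^{CR_n}$. Apply Hoeffding's inequality, with a union bound over $s\in\{T_i:i\in I_3\}$. The two sample averages differ from $G$ and $H_s$ by $\tilde O(n^{-1/2})$ and $M(s)\tilde O(n^{-1/2})$, respectively. Hence

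$$
\hat M(s)=\{M(s)/N(s)\}\{1+\tilde O(\rho_n)\}
$$

at these points, and (7) completes the proof. □

**PROOF OF LEMMA 4.** Put $\vartheta=\hat\theta+\bar\Delta$. This function depends only on $I_1$ and is constant on cells, and $\vartheta-\theta=\tilde O(\varepsilon_n)$. By Lemma 3,

$$
W_i(u)=a_0\,\frac{e^{\vartheta(u)^tT_i}}{M(T_i)}\{1+\tilde O(\rho_n)\}.
$$

By Lemma 1(i), $e^{\vartheta(u)^ts}/M(s)=\tilde O(1)$ for $|s|\le R_n'$.

Given $I_1$, consider the independent matrices

$$
S_iS_i^te^{\vartheta(u)^tT_i}1(|T_i|\le R_n')/M(T_i),\qquad i\in I_3 .
$$

Since $Y$ has law $M(T)\nu$, their mean is $\int_{|T|\le R_n'}SS^te^{\vartheta(u)^tT}d\nu$. By (6), removing the truncation changes this integral by $O(n^{-1})$. With an additional factor $\delta_i$, the same statements hold with $\nu_\pi$ in place of $\nu$. Hoeffding's inequality and a union bound over the cells now give

$$
\begin{aligned}
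|I_3|^{-1}\sum_{i\in I_3}W_i(u)S_iS_i^t&=a_0\int SS^te^{\vartheta(u)^tT}d\nu+\tilde O(\rho_n),\\
|I_3|^{-1}\sum_{i\in I_3}\delta_iW_i(u)S_iS_i^t&=a_0\int SS^te^{\vartheta(u)^tT}d\nu_\pi+\tilde O(\rho_n).
\end{aligned}\tag{9}
$$

Use square brackets for functions of the canonical parameter:

$$
\mu[t]=\partial_1B(t),\quad c[t]=\nabla\mu[t],\quad m[t]=\nabla B_\pi(t),\quad \Sigma[t]=\nabla^2B_\pi(t),
$$

and $D[t]=g'(\mu[t])\Sigma[t]^{-1}c[t]$. The true functions $\mu,c,m,\Sigma,D$ are the values at $t=\theta(u)$. By (9) and Lemma 1(iii), the estimates $\tilde\mu,\tilde c,\tilde m,\tilde\Sigma,\tilde D$ are the values at $t=\vartheta(u)$, up to $\tilde O(\rho_n)$.

The function $D[\cdot]$ is Lipschitz near the range of $\theta$, and $\rho_n\le2\varepsilon_n$. Hence $\tilde D-D=\tilde O(\varepsilon_n)$. Moreover,

$$
r=g(\mu[\vartheta])-g(\mu[\theta])+D[\vartheta]^t(m[\theta]-m[\vartheta])+\tilde O(\rho_n).
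$$

Expand about $\vartheta$. The linear terms cancel, because $\Sigma[t]D[t]=\nabla\{g(\mu[t])\}$. What remains is $O(|\theta-\vartheta|^2)+\tilde O(\rho_n)=\tilde O(\rho_n)$. □

### B. Proof of Theorem 2

For (a) we use only (3), the continuity of $v$ and the bound $|\zeta|\le C(1+|T|)$. When $\inf\pi>0$, the function $\{Y-\mu(X)\}/\pi(Y)$ has these properties with $\mathcal L$ in place of $v$. So the same argument proves (c).

Let $\psi=\exp\{k_n(X)\zeta\}$ and

$$
V=\delta(\psi-1)+(1-\delta)E(\psi-1|Y).
$$

By (2), the likelihood ratio for one observed datum is $1+U$, where $U=(V-EV)/(1+EV)$. Let $U^*=\delta k_n(X)\zeta$, which is centered by (3). By (C3),

$$
nE\{\delta(\psi-1-k_n\zeta)\}^2=O\{(nh)^{-1}\}.
$$

By Lemma 1(i), the density of $X$ given $Y$ is at most $C(1+|T|)^{1/\alpha}$. Since $k_n$ is supported on an interval of length $2h$, for large $n$ we have

$$
|E(\psi-1|Y)|\le Ch(nh)^{-1/2}(1+|T|)^{1+1/\alpha}e^{|T|/(4C_0)}.
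$$

Hence $nE\{E(\psi-1|Y)\}^2=O(h)$ and $n(EV)^2=O(h)$. It follows that $nE(U-U^*)^2\to0$.

Define $\langle k_1,k_2\rangle=f_X(x)v(x)\int_{\mathcal N}k_1k_2$. By (3) and (C3), $nE(U^*)^2\to\|k\|^2$ and $nE|U^*|^3\to0$. Therefore $\max_i|U_i|\to0$ and $\sum U_i^2\to\|k\|^2$ in probability. The log likelihood ratio of the sample is thus

$$
\sum_i\log(1+U_i)=\sum_i\delta_ik_n(X_i)\zeta(X_i,Y_i)-\tfrac12\|k\|^2+o_p(1). \tag{10}
$$

By Lyapounov's theorem, the sums on the right are jointly asymptotically normal, with covariances $\langle k_1,k_2\rangle$.

By (3), the regression function under $P_{n,k}$ is $\mu(u)+k_n(u)v(u)+O\{(nh)^{-1}\}$, uniformly in $u$. Consequently,

$$
(nh)^{1/2}\{\mu_h(P_{n,k})-\mu_h(P)\}\to v(x)\int K_xk=\langle k^*,k\rangle,\qquad k^*=K_x/f_X(x). \tag{11}
$$

The function $k^*$ lies in the closure of $\mathcal K$, and $\|k^*\|^2=\omega_x^2$.

We now apply the minimax theorem of van der Vaart and Wellner [(1996), Theorem 3.11.5]. Suppose that experiments indexed by a linear subspace of a Hilbert space have an expansion of the form (10), and that the rescaled parameter has a derivative $k^*$ in the closure of that subspace, as in (11). The theorem states that the left side in (a) is then at least $E\,\ell(\|k^*\|\xi)$. This proves (a) and (c).

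For (b), note that $nh^5=O(1)$. Under $P$, (5) shows that $(nh)^{1/2}\{\hat\mu(x)-\mu_h(P)\}$ and the sum in (10) are jointly asymptotically normal, with covariance $\langle k^*,k\rangle$. By Le Cam's third lemma, the former converges under $P_{n,k}$ to $N(\langle k^*,k\rangle,\omega_x^2)$. Subtracting (11) gives the result. □

### C. Proof of Proposition 1

The empirical distribution function is within $O_p(n^{-1/2})$ of the true one in the supremum norm. This proves the first assertion.

For the second, we show that $\mathcal P$ is sequentially compact under weak convergence of the law of $(X,Y,\delta)$. Take $P_j\in\mathcal P$. Along a subsequence, $\theta_j\to\theta$ uniformly, by the Arzelà–Ascoli theorem, and $f_{X,j}\to f_X$ in the weak-star topology of $L^\infty$. By (C3), we may also assume that $\nu_j\to\nu$ and $\pi_j\nu_j\to\nu'$ weakly. Since $\nu'\le\nu$, we can write $\nu'=\pi\nu$ with $0\le\pi\le1$.

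The function $T$ is continuous, the sets $\{|T|\le R\}$ are compact, and (6) controls the tails uniformly in $j$ and $u$. Hence, for continuous $\varphi$ with $|\varphi|\le1+|T|^2$,

$$
\int\varphi\,e^{\theta_j(u)^tT}d\nu_j\to\int\varphi\,e^{\theta(u)^tT}d\nu
$$

uniformly in $u$, and likewise for $\pi_j\nu_j$. So $P_j$ converges weakly to the law defined by $(f_X,\theta,\nu,\pi)$. Conditions (C1), (C2), (C4) and $\mu\in\mathcal J$ pass to the limit. The exponential moment bound does so by lower semicontinuity. The limit therefore belongs to $\mathcal P$.

It follows that the set of observed-data distribution functions generated by $\mathcal P$ is closed in the supremum norm. If $\pi(Y)>0$ almost surely, the observed-data law determines $\pi$ and then, by inverse weighting, the law of $(X,Y)$. For $P\notin\mathcal P$, the observed-data distribution function thus lies at a positive distance from this closed set, and $d_n$ converges in probability to that distance. □

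## REFERENCES

BRESLOW, N. E. and CAIN, K. C. (1988). Logistic regression for two-stage case-control data. *Biometrika* **75** 11–20.

CAI, L., GU, L., WANG, Q. and WANG, S. (2020). Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117.

CHAN, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* **100** 269–276.

CHE, M., HAN, P. and LAWLESS, J. F. (2022). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. arXiv:2212.09817.

CHEN, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* **63** 413–421.

EFROMOVICH, S. (2011). Nonparametric regression with predictors missing at random. *J. Amer. Statist. Assoc.* **106** 306–319.

FAN, J., HECKMAN, N. E. and WAND, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90** 141–150.

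KENNEDY, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.* **17** 3008–3049.

LUO, X. and TSAI, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* **99** 211–222.

QIN, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* **85** 619–630.

RATHOUZ, P. J. and GAO, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* **10** 205–218.

SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

VARDI, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13** 178–203.

WANG, C. Y., WANG, S., GUTIERREZ, R. G. and CARROLL, R. J. (1998). Local linear regression for generalized linear models with missing data. *Ann. Statist.* **26** 1028–1050.

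WANG, H. and KIM, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. *J. Mach. Learn. Res.* **23**. arXiv:2011.05988.

YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
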